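# A Square-Root Law for Invariant Sophistication

Claude

*Autonomous unpublished manuscript*

## Abstract

The sophistication of a string is the complexity of the simplest model whose two-part code comes within some slack of the Kolmogorov complexity. The remaining information counts as noise. For the usual model classes this quantity is unstable. We ask whether another class could make it independent of the programming language, and how much noise such a class could recognize. For classes of finite sets or computable distributions, at a constant slack that may depend on the language, the answer is $\Theta(\sqrt n)$ bits for strings of length $n$. Every invariant class recognizes at most $O(\sqrt n)$ bits, and one invariant class of finite sets, necessarily not enumerable, recognizes $\Omega(\sqrt n)$ bits in most strings. With a slack $c(n)\to\infty$ and a tolerated discrepancy $g(n)$ between languages, the answer is $\Theta(\sqrt{n\,c\,g})$, provided $c$ and $g$ are computable, $cg=o(n)$ and $g=o(n/\log^2 n)$. The same law holds for total functions when the slack is at least logarithmic.

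## 1 Introduction

A two-part code describes a string by a model and an input to that model. If the code is nearly as short as the Kolmogorov complexity, it is tempting to call the model the structure of the string and the input its noise. The complexity of the simplest such model is the *sophistication* [8, 7, 13].

Bloem, de Rooij and Adriaans [5] ask four things of such a measure:

1. It should count the bits in an effective description of structure.
2. A change of programming language should affect it only within strict limits.
3. It should be unbounded.
4. It should not equal the Kolmogorov complexity up to a constant.

They find fault with the existing proposals, and they doubt that any repair can succeed. One of their reasons is that a change of language moves models across the threshold that separates the near-optimal codes from the rest, so that the sophistication may jump. They do not prove that such jumps are unavoidable.

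The usual repair is to restrict the model class. Jumps are known for the class of all finite sets [11], for the class of all total functions [1], and, at a coarser scale, for enumerable families with a covering property [12]. This leaves open what a class designed for the purpose might achieve. We therefore quantify over all classes, effective or not, and ask: *how much of a string can an invariant sophistication set aside as noise?*

The answer is neither nothing nor everything. Suppose the models are finite sets or computable distributions, and each language may choose its own constant slack. If the sophistication is invariant up to a constant, it sets aside $O(\sqrt n)$ bits of an $n$-bit string. It must therefore report a long sequence of coin flips as almost pure structure. But the bound is attained, by a class of finite sets with no jumps at all. This class meets requirements 2–4, and meets requirement 1 in the same formal sense as other two-part codes.

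Section 3 defines invariance and isolates the mechanism behind the jumps. Section 4 proves matching bounds on the trade-off between noise, slack and dependence on the language. It also shows that an enumerable invariant class of finite sets can only reproduce the Kolmogorov complexity, and that the upper bounds fail for partial models. Section 5 discusses what remains open.

## 2 Notation

We identify binary strings with natural numbers, and code tuples and finite sets as strings. The empty string is $\epsilon$. Let $U$ be an optimal prefix machine and $K$ the associated complexity. We use the *coding theorem* [9] in the following form: if a set of pairs $(x,k)$ is enumerable and the sum of $2^{-k}$ over these pairs is finite, then $K(x)\le k+O(1)$ for each pair. We also use

$$\sum_k 2^{-k}\,\bigl|\{x:K(x)\le k\}\bigr|\;=\;2\sum_x2^{-K(x)}\;\le\;2. \tag{1}$$

A *model* is a partial computable function on strings. Fix a standard numbering $\phi$ of the models, and let $K(f)=\min\{K(i):\phi_i=f\}$. The *cost* of $x$ under $f$ is

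$$\Lambda_f(x)=K(f)+\min\{|y|:f(y)=x\}.$$

A *model class* is any set of models. Four classes have names:

- $\mathcal K$ contains the *prefix* functions, whose domain is prefix-free. For these, $\Lambda_f(x)\ge K(x)-O(1)$.
- $\mathcal P\subset\mathcal K$ contains those with $\sum_{y\in\operatorname{dom}f}2^{-|y|}=1$. They halt with probability one on random input, and are our representation of computable distributions.
- $\mathcal F\subset\mathcal P$ contains the uniform codes for finite sets, that is, the surjections $\{0,1\}^{\lceil\log|A|\rceil}\to A$.
- $\mathcal T$ contains the total functions.

We call $\mathcal M$ a *class of total models* if $\mathcal M\subseteq\mathcal P$ or $\mathcal M\subseteq\mathcal T$.

**Definition 1 (Sophistication).** Fix a class $\mathcal M$. A model $f\in\mathcal M$ is a *candidate* for $x$ at slack $c$ if $\Lambda_f(x)\le K(x)+c$. The sophistication $S_c(x)$ is the least complexity of a candidate, or $\infty$ if there is none. The *noise* is $K(x)-S_c(x)$.

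As in [5], a programming language is an *acceptable numbering* $\psi$: one with computable translations to and from $\phi$. It comes with an enumerable set $I^\psi$ of indices of prefix functions, containing an index for each of them. Let $\bar\imath$ be a standard prefix encoding of $i$, whose length $|i|+O(\log|i|)$ depends only on $|i|$. Put

$$K^\psi(z)=\min\{|\bar\imath|+|y|:\psi_i(y)=z,\ i\in I^\psi\},\qquad K^\psi(f)=\min\{K^\psi(i):\psi_i=f\}.$$

Define $\Lambda^\psi_f$ using $K^\psi(f)$, and let $B^\psi(x)=\min_{f\in\mathcal K}\Lambda^\psi_f(x)$. Then

$$S^\psi_c(x)=\min\{K^\psi(f):f\in\mathcal M,\ \Lambda^\psi_f(x)\le B^\psi(x)+c\}$$

is the quantity $S^{\mathcal M,\mathcal K,\psi,c}(x)$ of [5]. We have $K^\psi(f)=K(f)+O(1)$ by [5, Lemma 3], and $B^\psi(x)=K(x)+O(1)$. So there is a constant $e(\psi)$ such that, for all $c$ and $x$,

$$S_{c+e(\psi)}(x)-e(\psi)\;\le\;S^\psi_c(x)\;\le\;S_{c-e(\psi)}(x)+e(\psi). \tag{2}$$

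## 3 Unstable cut-offs

A single constant slack cannot serve all numberings, since a numbering can penalize models by an arbitrary constant [5, Lemma 2]. There are two natural responses: let the constant depend on the numbering, or let the slack grow with the data. We treat both.

**Definition 2 (Invariance).** A *slack regime* is one of the following.

- *Constant slack.* Each numbering $\psi$ is given its own integer $c_\psi$, and $S^\psi=S^\psi_{c_\psi}$. In formulas we put $c(n)=1$ for this regime.
- *Growing slack.* A function $c(n)\to\infty$ is fixed, and $S^\psi(x)=S^\psi_{c(|x|)}(x)$.

Let $g(n)\ge1$ be integer-valued. The class $\mathcal M$ is *$g$-invariant* in a regime if, for some choice of the $c_\psi$ in the constant case, the following holds. For any two acceptable numberings $\psi,\xi$ and all but finitely many $x$, the values $S^\psi(x)$ and $S^\xi(x)$ are finite and differ by $O(g(|x|))$. The implied constant may depend on $\psi$ and $\xi$. For $g=1$ we say *invariant*.

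By (2), a class that is insensitive to constant changes of the slack is invariant. The converse is proved in the appendix, by adapting the numbering used in [5, Lemma 2].

**Lemma 1.** Let $\mathcal M$ be a $g$-invariant class of total models, and let $m\ge0$ be a constant. There is a function $c'(n)=c(n)+\text{const}$ such that, for all but finitely many $x$, with $n=|x|$, we have $c'(n)\ge0$ and

$$S_{c'(n)}(x)-O(g(n))\;\le\;S^\phi(x)\;\le\;S_{c'(n)+m}(x)+O(g(n)).$$

Sensitivity to the slack has been studied for particular classes. Antunes and Fortnow [2] suspected it. Vereshchagin and Vitányi [11] showed that the structure function takes all admissible shapes, so that for finite sets a logarithmic change of slack can change the sophistication almost maximally. Antunes, Bauwens, Souto and Teixeira [1] proved that for total functions, with plain complexity, raising a large constant slack $c$ by $O(\log c)$ lowers the sophistication by $\frac34|x|$ for infinitely many $x$. All shapes also occur, with precision $O(\sqrt{n\log n})$, for enumerable families that contain the sets $\{0,1\}^n$ and have a covering property [12]. See [10] for a survey and [3] for recent work on a restricted family.

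These arguments start from a simple model that contains all strings of length $n$. An arbitrary class need not have one. Its models may all be complex, and we may be unable to recognize them. We need a way to find borderline strings inside a given model, and the following lemma provides it. The proof is a variant of the marking arguments in [11, 1].

**Lemma 2 (Intermediate values).** There is a constant $b$ with the following property. If a finite set $Y$ has $K(Y)\le k$ and contains a string of complexity greater than $k$, then it contains a string $y$ with $k<K(y)\le k+b$.

*Proof.* For each $k$, enumerate $Z_k=\{z:K(z)\le k\}$. This also enumerates the sets $Y$ with $K(Y)\le k$. Each such set owns one token. We place the token when $Y$ appears, and place it again whenever the string holding it enters $Z_k$. It goes to the first element of $Y$ that has not yet entered $Z_k$ and has never held any token in the process for $k$. If there is no such element, the token is discarded.

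Let $E_k$ be the set of strings that ever hold a token. Each placement is caused by the appearance of a set or by a string entering $Z_k$. Each string causes at most one placement of the second kind, since it holds at most one token. Hence $|E_k|\le2|Z_k|$. By (1) and the coding theorem, there is a constant $b$, independent of $k$, such that $K(y)\le k+b$ for all $y\in E_k$.

Now let $x\in Y$ have $K(x)>k$. If $x\in E_k$, take $y=x$. Otherwise $x$ is always available, so the token of $Y$ is never discarded. Its final position is a string in $Y\cap E_k$ outside $Z_k$. $\square$

## 4 Balancing noise and invariance

We can now state the two halves of the law. Throughout, $n=|x|$.

**Theorem 1 (Upper bound).** Let $\mathcal M$ be $g$-invariant in either slack regime, and let $\psi$ be an acceptable numbering. For all but finitely many $x$,

$$K(x)-S^\psi(x)\;\le\;\begin{cases}O\bigl(\sqrt{n\,c(n)\,g(n)}\bigr)&\text{if }\mathcal M\subseteq\mathcal P,\\[2pt] O\bigl(\sqrt{n\,(c(n)+\log n)\,g(n)}\bigr)&\text{if }\mathcal M\subseteq\mathcal T.\end{cases}$$

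**Theorem 2 (Lower bound).** In either slack regime, let $c$ and $g$ be computable, with $c(n)g(n)=o(n)$ and $g(n)=o(n/\log^2n)$. There is a $g$-invariant class $\mathcal M\subseteq\mathcal F$ such that, for every acceptable $\psi$, all but a vanishing fraction of the strings of length $n$ satisfy

$$K(x)-S^\psi(x)\;\ge\;\tfrac1{16}\sqrt{n\,c(n)\,g(n)}.$$

There is also such a class $\mathcal M\subseteq\mathcal T$.

Take constant slack and $g=1$. Theorem 2 gives an invariant sophistication that differs from $K$ by an unbounded amount, and by Theorem 1 this sophistication is itself unbounded. Taking $g$ to be a larger constant shows that every constant multiple of $\sqrt n$ can be reached. Theorem 1 says that no subclass of $\mathcal P$ does better. It also says that, for these classes, even a discrepancy of $o(n)$ between languages forces $S^\psi(x)\ge K(x)-o(n)$.

### 4.1 Too much noise

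The idea at constant slack is as follows. Suppose a model leaves $\nu$ bits as noise. By Lemma 2 it contains a string that is slightly too simple for it. A stable class must offer this string a replacement model, with almost as much noise. We choose the string so that every replacement takes far longer to compute: long enough to reveal $\nu/4$ further bits of the halting probability. This can be repeated $\Omega(\nu)$ times. The last model then reveals $\Omega(\nu^2)$ incompressible bits, although it has only $O(n)$ bits of its own.

Measuring time by the halting probability is a known way to relate sophistication to depth [4, 10]. Here we use it to track progress along the chain of replacements.

*Descriptions.* A *description* is a pair $\pi=(p,l)$ of a string and a number, with *cost* $|p|+l$. To run it, compute $i=U(p)$ and continue as follows.

- If $\mathcal M\subseteq\mathcal T$, compute $\phi_i(y)$ for all $y$ of length $l$, and output these values.
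- If $\mathcal M\subseteq\mathcal P$, enumerate the domain of $\phi_i$, accepting each input that is neither a prefix nor an extension of one accepted earlier. Stop when the accepted inputs $y$ have $\sum2^{-|y|}>1-2^{-l}$. Output the values on the accepted inputs of length $l$.

Let $\tau(\pi)\ge1$ be the running time and $R(\pi)$ the set that is output. If the run does not halt, then $\tau(\pi)=\infty$ and $R(\pi)=\emptyset$. The procedure does not test membership in $\mathcal M$. But if $\phi_{U(p)}=f\in\mathcal M$, it halts with $R(\pi)=\{f(y):|y|=l\}$.

Let $x\in R(p,l)$. In the second case $K(x)\le|p|+l+O(1)$, because the accepted inputs form a prefix-free set. In the first case $K(x)\le|p|+l+O(\log(l+2))$. Put $\lambda=1$ for $\mathcal M\subseteq\mathcal P$ and $\lambda=\log n$ for $\mathcal M\subseteq\mathcal T$. Since $K(x)=O(n)$, there is an integer $\mu\ge0$ with $\mu=O(\lambda)$ such that, for $x$ of length $n\geq 2$,

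$$x\in R(p,l)\ \Longrightarrow\ |p|+l\ge K(x)-\mu. \tag{3}$$

*The clock.* Let $\Omega$ be the halting probability of $U$. Chaitin [6] showed that its first $j$ bits have complexity at least $j-O(1)$. Let $\Omega_t$ be the usual computable approximation from below, with $\Omega_0=0$. Let $t_j$ be the first time at which $\Omega_t$ reaches the number formed by the first $j$ bits of $\Omega$, so that $t_0=0$.

These $j$ bits determine $t_j$ effectively. Conversely, they can be read off from $\Omega_t$ for any $t\ge t_j$. Consequently,

$$t_j\le\tau(p,l)<\infty\ \Longrightarrow\ j\le|p|+O(\log(j+l+2)). \tag{4}$$

Let $\gamma_j(x)$ be the least cost of a description $\pi$ with $x\in R(\pi)$ and $\tau(\pi)\le t_j$, or $\infty$ if there is none. Given $t_j$ and $v$, we can decide whether $\gamma_j(x)\ge v$.

**Lemma 3.** There is a constant $C$ such that the following holds for every class of total models and all integers $n\ge2$, $c\ge0$, $d\ge1$ and $G\ge0$. Suppose that

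$$S_c(y)\le S_{c+d+b}(y)+G\qquad\text{for all }y\text{ of length }n.$$

Then every $x$ of length $n$ has

$$K(x)-S_c(x)\;\le\;C\sqrt{n\,(G+d)\Bigl(1+\frac{c+\lambda}{d}\Bigr)}.$$

*Proof.* Let $x_0=x$ and $\nu=K(x)-S_c(x)$. We may assume that $n$ is large, that $c\le n$ and that $\nu\ge\sqrt n$, since otherwise the claim is trivial. All strings of length $n$ then have complexity at most $2n$. Put

$$h=\lfloor\nu/4\rfloor,\qquad r=\Bigl\lceil\frac{c+\mu+1}{d}\Bigr\rceil,\qquad N=\Bigl\lfloor\frac{\nu}{4(G+d+b)}\Bigr\rfloor.$$

We construct strings $x_1,\dots,x_N$ of length $n$, in phases of $r$ steps. Write $q=\lfloor i/r\rfloor$ for the phase of $x_i$. We maintain two conditions:

(a) If $i\ge1$, then $K(x_{i-1})-d-b<K(x_i)\le K(x_{i-1})-d$ and $S_c(x_i)\le S_c(x_{i-1})+G$.

(b) $\gamma_{qh}(x_i)>K(x_{qr})+c$ and $\gamma_{(q+1)h}(x_i)\ge K(x_{qr})-\mu$.

For $i=0$, condition (b) follows from $\gamma_0=\infty$ and (3).

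Suppose $x_i$ has been constructed. By (a), $S_c(x_i)$ is finite. Let $f$ be a model that attains it, let $p$ be a shortest program for an index of $f$, and let $l$ be the length of a shortest input for $x_i$. Then $\pi=(p,l)$ has $|p|=S_c(x_i)$ and $x_i\in R(\pi)$. Its cost is at most $K(x_i)+c\le K(x_{qr})+c\le3n$. So the first inequality in (b) gives $\tau(\pi)>t_{qh}$, and (4) gives

$$qh\le4n. \tag{5}$$

If $i<N$, we continue. Let $Y$ be the set of strings of length $n$ in $R(\pi)$ that satisfy both inequalities of (b) in place of $x_i$. It contains $x_i$.

We claim that $Y$ is simple. From $p$ and $l$ we compute $R(\pi)$ and $\tau(\pi)$. Given $q$ and $h$, the time $\tau(\pi)$ yields the first $qh$ bits of $\Omega$. Given the next $h$ bits, we obtain both $t_{qh}$ and $t_{(q+1)h}$. Together with $n$, $c$, $\mu$ and $K(x_{qr})$, this determines $Y$. All the numerical parameters are $O(n)$, so

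$$K(Y)\le S_c(x_i)+h+O(\log n).$$

By (a), $K(x_i)-S_c(x_i)\ge\nu-N(G+d+b)\ge3\nu/4$. Since $N\ge1$, we also have $d+b\le\nu/4$. Hence

$$K(Y)\le K(x_i)-\nu/2+O(\log n)\le K(x_i)-d-b.$$

Apply Lemma 2 with $k=K(x_i)-d-b$. It gives a string $x_{i+1}\in Y$ whose complexity is as required in (a). Moreover,

$$\Lambda_f(x_{i+1})\le|p|+l\le K(x_i)+c<K(x_{i+1})+c+d+b.$$

Thus $S_{c+d+b}(x_{i+1})\le S_c(x_i)$, and the hypothesis of the lemma gives the rest of (a).

If $i+1$ is not a multiple of $r$, then (b) holds because $x_{i+1}\in Y$. If $i+1=(q+1)r$, then (a) gives $K(x_{i+1})\le K(x_{qr})-rd$, so

$$\gamma_{(q+1)h}(x_{i+1})\ge K(x_{qr})-\mu>K(x_{i+1})+c.$$

This is the first inequality of (b) for the new phase. The second follows from (3). The construction is complete.

Finally, put $A=(G+d+b)r$. For $i=N$, inequality (5) reads $\lfloor\nu/(4A)\rfloor\,h\le4n$. If $\nu\le8A$, then $\nu^2\le16An$, since $\nu\le2n$. Otherwise $\lfloor\nu/(4A)\rfloor\ge\nu/(8A)$ and $h\ge\nu/8$, so $\nu^2\le256An$. As $A=O\bigl((G+d)(1+(c+\lambda)/d)\bigr)$, the lemma follows. $\square$

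Theorem 1 is now a corollary.

*Proof of Theorem 1.* Apply Lemma 1 with $m=b+1$. For large $n$, the hypothesis of Lemma 3 holds at slack $c'(n)$, with $d=1$ and $G=O(g(n))$. So $K(x)-S_{c'(n)}(x)\le O\bigl(\sqrt{n\,g\,(c+\lambda)}\bigr)$. By Lemma 1 and invariance, $S^\psi(x)\ge S_{c'(n)}(x)-O(g)$. The term $O(g)$ is absorbed if $g(n)\le n$, and otherwise the theorem is trivial. $\square$

Lemma 3 also covers the logarithmic precision customary in algorithmic statistics. Take $c$ and $d$ of order $\log n$, and $G=O(\log n)$. A class of total models that is stable in this weak sense has noise at most $O(\sqrt{n\log n})$.

### 4.2 Just enough noise

To match the bound, we must supply all the replacement models that the previous proof demands. Our raw material is the list of strings of bounded complexity, cut into blocks, as in the sufficient statistics of [7, 11]. The new step is to prune the blocks until no jump is left.

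A few strings at the end of each list fall outside all blocks. Blocks of the next list that contain such strings must be removed. This strands their other elements, and so on. With $\nu$ lists and blocks of size $2^{O(\nu)}$, the damage reaches $2^{O(\nu^2)}$ strings. We can afford this when $\nu$ is a small multiple of $\sqrt n$.

**Lemma 4.** Let $s(n),g(n)\ge1$ be computable integer functions with $sg=o(n)$ and $g=o(n/\log^2n)$. There are a class $\mathcal M\subseteq\mathcal F$ and a constant $e_0$ such that:

(i) For all $x$ and all $c\ge s(n)+e_0$, the value $S_c(x)$ is finite, and $S_c(x)\le S_{c+1}(x)+O(g(n))$.

(ii) For all but a vanishing fraction of the strings of length $n$, we have $K(x)-S_{s(n)+e_0}(x)\ge\frac1{11}\sqrt{n\,s(n)\,g(n)}$.

The same holds with $\mathcal T$ in place of $\mathcal F$.

*Proof.* We build models for each sufficiently large $n$, writing $s$ and $g$ for their values at $n$. Put

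$$J=\Bigl\lfloor\tfrac15\sqrt{n/(sg)}\Bigr\rfloor,\qquad w=Js,\qquad a=n-w.$$

The assumptions imply $J\to\infty$, $\ w/\log n\to\infty$ and $gw=o(n)$.

*Blocks.* For $0\le j<3J$, let $L_j$ list the strings of length $n$ with complexity at most $a+js$, in order of enumeration. As sets, these lists are nested. For each *level* $k$ with $a\le k<a+3w$, put

$$j(k)=\lfloor(k-a)/s\rfloor,\qquad l(k)=g\cdot(k-a),\qquad\alpha(k)=k-l(k).$$

The function $\alpha$ is non-increasing. Cut $L_{j(k)}$ into consecutive pieces of $2^{l(k)}$ strings, ignoring an incomplete last piece. These are the *blocks of level $k$*.

The blocks can be enumerated, uniformly in $n$ and $k$. Give each block of level $k$ the weight $2^{-\alpha(k)}$. The total weight is at most $\sum_n\sum_k|L_{j(k)}|2^{-k}$, and this is at most $2$ by (1), because the strings in $L_{j(k)}$ have complexity at most $k$. By the coding theorem, every block $B$ of level $k$ has

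$$K(B)\le\alpha(k)+O(1). \tag{6}$$

*Pruning.* The *superblocks* of $L_j$ are the blocks of the largest level $k$ with $j(k)=j$. Each is a union of blocks at every level belonging to that list, and has at most $2^{3gw}$ elements.

Keep all superblocks of $L_0$. For $j\ge1$, keep a superblock of $L_j$ if each of its elements that occurs in $L_{j-1}$ lies in a kept superblock of $L_{j-1}$. Keep a block if it is contained in a kept superblock of its list.

A string $x$ of length $n$ occurs in $L_{j(k')}$ whenever $k'\ge K(x)+s$. By induction down the lists, we obtain:

$(*)$ If $x$ lies in a kept block of level $k$, and $\max\{a,K(x)+s\}\le k'\le k$, then $x$ lies in a kept block of level $k'$.

Call a string *stranded in $L_j$* if it occurs in $L_j$ but in none of its kept superblocks. Let $u_j$ count these strings, with $u_{-1}=0$. At most $u_{j-1}$ superblocks of $L_j$ are removed, and fewer than $2^{3gw}$ strings lie in the incomplete piece. Hence $u_j+1\le2^{3gw}(u_{j-1}+1)$, and

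$$u_j<2^{9gwJ}=2^{9sgJ^2}\le2^{9n/25}.$$

For large $n$, at most $2^{n/2}$ strings are stranded in any of the lists.

*Models.* A block may be much simpler than (6) suggests, so we pad it. For a kept block $B$ of level $k$ and a number $m>n$, let $f_m$ be the canonical uniform code for $B\cup\{0^m\}$. Its inputs have length $l(k)+1$.

By (6), $K(f_{n+1})\le\alpha(k)+O(1)$. Also $|K(f_{m+1})-K(f_m)|=O(1)$ and $K(f_m)\ge K(0^m)-O(1)\to\infty$. The model for $B$ at level $k$ is $f=f_m$, for the least $m$ with $K(f_m)\ge\alpha(k)$. For some constant $e\geq 0$, it satisfies

$$\alpha(k)\le K(f)\le\alpha(k)+e,\qquad k+1\le\Lambda_f(x)\le k+1+e\quad(x\in B). \tag{7}$$

Let $\mathcal M$ consist of all these models and the codes for all singletons. Enlarge $e$ so that the singleton for any $x$ has complexity within $e$ of $K(x)$, and so that $K(f_m)\ge K(0^m)-e$. Put $e_0=2e+1$.

*Proof of (i).* Let $\kappa=K(x)$ and $c\ge s+e_0$. The singleton is a candidate, so $S_c(x)\le\kappa+e$. Let $f$ attain $S_{c+1}(x)$. If $f$ is a singleton, or $x$ is its padding string, then $K(f)\ge\kappa-e$ and we are done.

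Otherwise $f$ is the model for a kept block of some level $k$ that contains $x$. By (7), $k\le\kappa+c$. Put $k'=k-e-1$. There are three cases.

- If $k'<\kappa+s$, then $\Lambda_f(x)\le\kappa+s+2e+1\le\kappa+c$. So $f$ is already a candidate at slack $c$.
- If $\kappa+s\le k'<a$, then $k\le a+e$, so $K(f)\ge\alpha(k)\ge a-ge\ge\kappa-ge$. The singleton is at most $O(g)$ more complex than $f$.
- If $k'\ge\max\{a,\kappa+s\}$, then by $(*)$ the string $x$ lies in a kept block of level $k'$. Its model has cost at most $k'+1+e=k\le\kappa+c$. Its complexity is at most $\alpha(k')+e\le K(f)+O(g)$.

*Proof of (ii).* Let $x$ be stranded in no list, with $\kappa=K(x)\ge n-w/2$. This excludes at most $2^{n/2}+2^{n-w/2+1}$ strings. Since $\kappa\le n+O(\log n)$, the number $k=\kappa+s$ is a level, and $x$ lies in a kept block of that level. By (7), its model is a candidate at slack $s+e_0$. Its complexity is at most

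$$\alpha(k)+e\le\alpha(\kappa)+e=\kappa-g(\kappa-a)+e\le\kappa-gw/2+e.$$

Since $gw/2=(\frac1{10}-o(1))\sqrt{nsg}$, this proves (ii).

*Total functions.* Extend each code by the value $\epsilon$ on all other inputs. This changes its complexity by $O(1)$, and it preserves the shortest inputs for all $x\ne\epsilon$. The proof goes through for the extended codes. The single string $\epsilon$ is covered by enlarging the constants. $\square$

*Proof of Theorem 2.* Apply Lemma 4 with $s=\lceil c/2\rceil$. For constant slack, choose $c_\psi=1+e_0+e(\psi)$. For growing slack, $c(n)\ge s(n)+e_0+e(\psi)$ holds for all large $n$. In either case, (2) places $S^\psi$ and $S^\xi$, up to constants, between values of $S$ at slacks that are at least $s+e_0$ and differ by a constant. So (i) gives $g$-invariance. Also $S^\psi\le S_{s+e_0}+e(\psi)$, so (ii) gives the bound on the noise, since $11\sqrt2<16$. $\square$

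### 4.3 Other model classes

The pruning in Lemma 4 is not effective. At constant slack this cannot be helped. Call $\mathcal M\subseteq\mathcal F$ *enumerable* if the finite tables of its members can be enumerated.

**Theorem 3.** If $\mathcal M\subseteq\mathcal F$ is enumerable and invariant at constant slack, then $S^\psi(x)=K(x)+O(1)$ for every acceptable $\psi$ and all but finitely many $x$.

*Proof.* The inequality $S^\psi(x)\le K(x)+O(1)$ holds whenever $S^\psi(x)$ is finite.

For the converse, measure the complexity of a model by that of its table. This changes $K(f)$ by $O(1)$, so its effect on $S$ is bounded as in (2). Lemma 1, with $m$ large enough, then gives constants $c\ge0$ and $G\ge1$ such that, for all but finitely many $y$,

$$S_c(y)\le S^\phi(y)+O(1)\qquad\text{and}\qquad S_c(y)\le S_{c+b+1}(y)+G. \tag{8}$$

It suffices to show that $\nu=K(x)-S_c(x)$ is bounded above. Suppose it is large.

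Let $k_i$ be the least cost of $x$ under models in $\mathcal M$ of complexity at most $S_c(x)+iG$. Then $K(x)+c\ge k_0\ge k_1\ge\dots\ge K(x)-O(1)$, so $k_{i+1}=k_i$ for some $i=O(1)$. Put $k=k_i$ and $v=S_c(x)+iG$, so that $k-v=\nu+O(1)$.

Let $Y$ be the set of strings that have a model in $\mathcal M$ of complexity at most $v$ and cost at most $k$, but none of complexity at most $v+G$ and cost below $k$. This set is finite and contains $x$.

Enumerate the programs that print tables of members of $\mathcal M$. Let $p$ be the last to appear among those of length at most $v+G$. We can compute $Y$ from $p$, $\ v+G-|p|$ and $k-v$. Since $K(j)\le j+O(1)$ for all numbers $j$,

$$K(Y)\le v+G+O(\log\nu)\le k-c-b-1.$$

As $K(x)\ge k-c$, Lemma 2 gives $y\in Y$ with $k-c-b-1<K(y)\le k-c-1$. Then $S_{c+b+1}(y)\le v$. But every candidate for $y$ at slack $c$ has cost below $k$, so $S_c(y)>v+G$. For large $\nu$, the string $y$ is too complex to be one of the exceptions to (8), a contradiction. $\square$

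Totality is essential in Theorems 1 and 3. With partial models, any computable statistic can be built into the class, by a direct use of symmetry of information.

**Proposition 1.** For every total computable $\sigma$ there is a class $\mathcal M\subseteq\mathcal K$, with an enumerable set of indices, such that $S^\psi_c(x)=K(\sigma(x))+O(1)$ for every acceptable $\psi$ and every sufficiently large constant $c$.

*Proof.* Let $f_{z,m}(y)$ be the output of the optimal conditional prefix machine on program $y$ and condition $(z,m)$, provided $\sigma$ maps this output to $z$. Otherwise it is undefined. Let $\mathcal M$ consist of all $f_{z,m}$.

If $x$ is in the range of $f=f_{z,m}$, then $z=\sigma(x)$. We can find $z$ from any index of $f$, by searching for an output and applying $\sigma$. So $K(f)\ge K(\sigma(x))-O(1)$.

For $z=\sigma(x)$ and $m=K(z)$, we have $K(f)\le K(z)+O(1)$. By symmetry of information [9],

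$$\Lambda_f(x)\le K(z)+K(x\mid z,K(z))+O(1)=K(z,x)+O(1)=K(x)+O(1).$$

Now apply (2). $\square$

For $\sigma(x)=|x|$, this invariant sophistication treats all but $O(\log n)$ bits of every string as noise.

## 5 Discussion and conclusion

The skepticism of [5] turns out to be nearly right, and the margin can be measured. Their formal requirements are consistent, even for finite sets, and jumps do not occur in every non-trivial class. But at constant slack they occur in every class of sets or distributions whose noise is not $O(\sqrt n)$. The class of Theorem 2 shows where the limit lies. We do not propose it as a useful measure of structure.

The results also expose a tension in the usual design. Total models are introduced to keep out universal ones, which would absorb all information as noise. Proposition 1 shows that invariance is easy to obtain with partial models, if one is willing to decide beforehand what counts as structure. Once totality is imposed, invariance at constant or logarithmic slack drives the sophistication to within $o(n)$ of the Kolmogorov complexity.

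Our upper bounds have a definite scope. They concern a hard cut-off relative to $K$, so they do not apply to coarse sophistication [2], or to a class that is compared only with its own best code. They also use invariance on all long strings, including the very deep ones that the proof of Lemma 3 produces.

One quantitative gap remains. The inputs of a total function are not self-delimiting, so its two-part codes can undercut $K(x)$ by a logarithmic amount. This is the source of the term $\log n$ in Theorem 1. For invariant subclasses of $\mathcal T$ at constant slack, we have shown only that the largest possible noise lies between the orders $\sqrt n$ and $\sqrt{n\log n}$.

## A Appendix

We prove Lemma 1 with the help of two further lemmas.

**Lemma 5.** Let $\mathcal M$ be a class of total models and $X$ an infinite decidable set of strings. For every $D\ge2$ there are an acceptable numbering $\psi$ and an integer $\delta=O(\log D)$ such that, for all slacks $c$ and all strings $x$ other than the one-bit string $0$,

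$$S_{c-D+2\delta}(x)\le S^\psi_c(x)+\delta\quad\text{if }x\in X,\qquad\qquad S^\psi_c(x)\le S_{c-2\delta}(x)+D+\delta\quad\text{if }x\notin X.$$

*Proof.* Let $u$ be the restriction of $U$ to programs with output in $X$. This prefix function is not total, and it is not in $\mathcal P$ because $\Omega<1$. So $u\notin\mathcal M$.

Define $\psi$ as follows, reading indices as strings. The function $\psi_\epsilon$ maps $\epsilon$ to the string $0$ and is undefined elsewhere. Put $\psi_0=u$ and $\psi_{1^Di}=\phi_i$. All other indices give the empty function. This numbering is acceptable. Take $I^\psi=\{\epsilon\}\cup\{1^Di:i\in I^\phi\}$.

For $z\ne0$ we have $K^\psi(z)=K(z)+D\pm O(\log D)$. The upper bound follows by using a fixed $\phi$-index of $U$. For the lower bound, note that a fraction $2^{-D}$ of the strings of each length at least $D$ begin with $1^D$, so $\sum_i2^{-|\overline{1^Di}|}\le2^{-D}$. Hence $\sum_{z\ne0}2^{D-K^\psi(z)}\le1$, and the coding theorem applies at an extra cost of $K(D)$.

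Since $K(1^Di)=K(i)\pm O(\log D)$, every model $f$ other than $u$, $\psi_\epsilon$ and the empty function has

$$K^\psi(f)=K(f)+D\pm\delta,$$

for a suitable $\delta=O(\log D)$. On the other hand, $K^\psi(u)\le K^\psi(0)=O(1)$. After enlarging $\delta$ by a constant, we obtain for $x\ne0$:

$$B^\psi(x)\le K(x)+\delta\quad\text{if }x\in X,\qquad\qquad B^\psi(x)\ge K(x)+D-\delta\quad\text{if }x\notin X.$$

So for $x\in X$, a $\psi$-candidate at slack $c$ is a candidate at slack $c-D+2\delta$. For $x\notin X$, a candidate at slack $c-2\delta$ is a $\psi$-candidate at slack $c$. Comparing the model complexities gives both inequalities. $\square$

**Lemma 6.** Let $\mathcal M$ be a class of total models and $X$ an infinite decidable set. There is a constant $e_1$ such that $S_c(x)=\infty$ for infinitely many $x\in X$ whenever $c<-e_1$.

*Proof.* We use the descriptions of Section 4.1. For large $k$, let $x_k$ be the first string in $X$ that lies in no $R(\pi)$ with $\pi$ of cost at most $k$. Let $(p,l)$ have the longest running time among the halting descriptions of cost at most $k$. We can compute $x_k$ from $p$, $l$ and $k-|p|-l$. Since $K(j)\le j+O(1)$ for all numbers $j$, we get $K(x_k)\le k+e_1$ for a constant $e_1$.

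By construction, $\Lambda_f(x_k)>k\ge K(x_k)-e_1$ for all $f\in\mathcal M$. Every string lies in some $R(\pi)$, so the $x_k$ take infinitely many values. $\square$

*Proof of Lemma 1.* Write $e=e(\phi)$. All inequalities below hold with finitely many exceptions.

*Growing slack.* Apply Lemma 5 with $X$ the set of all strings, and with $D$ so large that $D-2\delta\ge e+m$. Put $c'=c-D+2\delta$, which is non-negative for large $n$. Lemma 5 and invariance give

$$S_{c'}\le S^\psi+O(1)\le S^\phi+O(g).$$

By (2), and since $c'+m\le c-e$, we also have $S^\phi\le S_{c-e}+e\le S_{c'+m}+e$.

*Constant slack.* Put $c'=\max\{0,c_\phi+e\}$. By (2), $S_{c'}\le S^\phi+e$.

For the other inequality, apply Lemma 5 with $X$ the set of strings of even length. The sophistication $S^\psi_{c_\psi}$ is finite on all but finitely many strings of $X$. So the first inequality of Lemma 5, together with Lemma 6, forces $c_\psi-D+2\delta\ge-e_1$. Hence $c_\psi-2\delta\ge D-4\delta-e_1\ge c'+m$ if $D$ is large enough. On strings of odd length, invariance and the second inequality of Lemma 5 now give

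$$S^\phi\le S^\psi+O(g)\le S_{c'+m}+O(g).$$

Exchanging even and odd lengths gives the same bound on the remaining strings. $\square$
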